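# Triply Stochastic Multiple Kernel Learning with Optimal Data, Memory and Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al (2017) sought to fit Multiple Kernel Learning (MKL) on a desktop computer by sampling data points, kernels and random features. We determine how accurately such a machine can learn. For $l_p$ MKL with any $p\in[1,\infty]$ and convex Lipschitz losses of any smoothness, we characterize, up to logarithmic factors, the training sizes $n$, memory sizes $S$ and numbers $T$ of example reads that achieve a given excess risk. For $m$ kernels, the unit ball and nonsmooth losses, the optimal excess risk is

$$\frac{m^{(p-1)/(2p)}}{\sqrt{\min\{n,S,T\}}}+\Big(\frac{m}{ST}\Big)^{1/(2p)}$$

when $p<2$, and the first term alone when $p\ge2$. One algorithm, which draws its kernels from a Pólya urn, attains the whole tradeoff. It allows infinite-dimensional kernels and arbitrary correlations between them. At its smallest memory setting it also makes the optimal number of feature evaluations. The lower bounds hold for learners that revisit the data in any order and output any predictor.

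## 1 INTRODUCTION

A kernel method is only as good as its kernel, and data from several sources usually come with many plausible kernels. MKL lets the data decide how to combine them. Its statistical price is small: with $l_1$ regularization, the sample size grows only logarithmically in the number $m$ of kernels (Cortes et al, 2010).

Its computational price is much higher. Classical solvers work with $m$ kernel matrices (Kloft et al, 2011; Orabona et al, 2012). Random feature solvers keep a full set of features for every kernel (Băzăvan et al, 2012; Shen et al, 2019). Both memory and time are then multiplied by $m$.

Li et al (2017) proposed to avoid this factor by adding kernel sampling to the doubly stochastic gradients of Dai et al (2014). Their triply SGD handles millions of examples in the memory of a PC. Its analysis, however, does not quantify the cost of many kernels. It assumes a bound on a ratio of component norms, and this ratio equals $m^{1/p}$ at equal norms and diverges when one component vanishes. This leaves open how much data, memory and time MKL needs.

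We answer that question up to logarithmic factors. Our algorithm keeps the three sources of randomness, but it samples a kernel more often each time that kernel supplies a useful feature. It also tests many features on the same examples, and keeps those tests valid while the predictor changes.

We prove two results.

1. An algorithm for $l_p$ MKL learns from a training set of the statistically optimal size, using the least possible memory or any larger amount. For $p=1$, its memory depends on $m$ only logarithmically, and $m$ enters its running time additively.
2. Matching lower bounds hold for data, memory, reads and feature evaluations. Memory and reads must be traded against each other when $p<2$ and $m$ is large. They can always be minimized together when $p\ge2$.

Sections 2 and 3 give the background and the basic inequalities. Section 4 describes the algorithm and Section 5 analyzes it. Section 6 compares it with existing methods. The lemmas are proved in the appendix.

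## 2 PRELIMINARIES

### 2.1 MULTIPLE KERNEL LEARNING

Let $k_1,\dots,k_m$ be kernels with RKHSs $\mathcal H_1,\dots,\mathcal H_m$. An $l_p$ constraint on the kernel weights corresponds to a block norm with exponent $q=2p/(p+1)$ (Kloft et al, 2011). We therefore compete with

$$\mathcal F=\Big\{\sum_{r=1}^m f_r:\ f_r\in\mathcal H_r,\ \sum_r\|f_r\|_{\mathcal H_r}^q\le B^q\Big\}.$$

The loss $\ell(u,y)$ is convex and 1-Lipschitz in $u$, and we may subtract $\ell(0,y)$ from it. The risk is $L(F)=\mathbb E\,\ell(F(x),y)$. The excess risk is $L(F)-L_*$, where $L_*=\inf_{\mathcal F}L$.

Put $p^*=p/(p-1)$, so that $2p^*$ is conjugate to $q$. By Hölder's inequality, the members of $\mathcal F$ satisfy

$$\sum_r\|f_r\|_{\mathcal H_r}\le R:=B\,m^{1/(2p^*)}.$$

### 2.2 RANDOM FEATURE APPROXIMATION

Each kernel is given by random features (Rahimi and Recht, 2007):

$$k_r(x,x')=\mathbb E_{\omega\sim\mathbb P_r}[\phi_{r,\omega}(x)\phi_{r,\omega}(x')],\qquad|\phi_{r,\omega}|\le1 .$$

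Every $f_r\in\mathcal H_r$ can be written as $\mathbb E_\omega[v_r(\omega)\phi_{r,\omega}]$ with $\mathbb E\,v_r^2=\|f_r\|_{\mathcal H_r}^2$.

For one kernel, excess risk $\varepsilon$ is achieved with about $\varepsilon^{-2}$ features for Lipschitz losses (Rahimi and Recht, 2009). About $\varepsilon^{-1}$ suffice for the square loss (Rudi and Rosasco, 2017; Carratino et al, 2018). Afkanpour et al (2013) sample kernels by importance, which is fast for structured families such as polynomial kernels. We assume no relation between the kernels.

### 2.3 LEARNING WITH BOUNDED MEMORY

An **$(n,S,T)$-learner** has $n$ i.i.d. examples on read-only storage and keeps a state of $S$ bits. At most $T$ times, it chooses an example, reads it and updates its state. Its output is determined by its final state. This covers one pass, several epochs and adaptive random access.

The learner, including its output, may also use a read-only random string. As in doubly and triply SGD, a feature is thus stored as a kernel index and a seed, with distinct seeds giving independent draws. Storing $\omega$ itself would multiply our memory bound by at most the length of $\omega$.

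The closest earlier results concern linear models, that is, rank-one kernels. For one pass over the $l_1$ ball, $nS\gtrsim m/\varepsilon^2$ is necessary (Shamir, 2014; Acharya et al, 2019). Shamir matches this when the task is to find one coordinate, and Peng and Rubinstein (2023) do so for competing with one expert. For combinations of coordinates, Steinhardt and Duchi (2015) give a memory-bounded algorithm under identity covariance. Acharya et al (2019) obtain small communication under a stronger norm bound on the features. To our knowledge, no published algorithm attains the tradeoff for combinations of general kernels.

## 3 FUNCTIONAL GRADIENTS THROUGH SINGLE FEATURES

For a target accuracy $\Delta$, let $\ell_\Delta(u,y)$ be the average of $\ell(\cdot,y)$ over $[u-\Delta/4,u+\Delta/4]$, and let $L_\Delta$ be its risk. Then $\ell_\Delta$ is convex, $0\le\ell_\Delta-\ell\le\Delta/8$, and

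$$\ell_\Delta'(u,y)=\frac{\ell(u+\Delta/4,y)-\ell(u-\Delta/4,y)}{\Delta/2}\in[-1,1].$$

Suppose $\ell'$ is $H$-Lipschitz, where $H=\infty$ means that no smoothness is assumed. Then $\ell'_\Delta$ is Lipschitz with constant $H_\Delta=\min\{H,4/\Delta\}$. We write $h_\Delta=\Delta H_\Delta\le4$.

For a predictor $F$ and a feature $\phi$, define

$$\alpha_F(x,y)=\ell'_\Delta(F(x),y),\qquad c_F(\phi)=\mathbb E[\alpha_F\,\phi(x)],\qquad g_r(F)^2=\mathbb E_{\omega}\,c_F(\phi_{r,\omega})^2 .$$

Here $g_r(F)$ is the norm of the functional gradient in $\mathcal H_r$. If $F=\sum_iw_i\phi_i$ and $f\in\mathcal F$, convexity and Cauchy–Schwarz give

$$L_\Delta(F)-L_\Delta(f)\le\mathbb E[\alpha_F(F-f)]\le\sum_iw_ic_F(\phi_i)+\sum_r\|f_r\|_{\mathcal H_r}\,g_r(F).\tag{1}$$

A large gradient may come from many weak features or from a few strong ones, so we separate scales. Let $\Gamma=\{1,\frac12,\dots,\lambda\}$ for a power of two $\lambda<1$, let $\kappa\ge1$, and put

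$$a_{r,\gamma}(F)=\Pr_{\omega\sim\mathbb P_r}\big(|c_F(\phi_{r,\omega})|\ge4\kappa\gamma\big).$$

Every $|c|\in[4\kappa\lambda,1]$ lies in $[4\kappa\gamma,8\kappa\gamma)$ for some $\gamma\in\Gamma$. Hence

$$g_r(F)\le4\kappa\lambda+8\kappa\sum_{\gamma\in\Gamma}\sqrt{\gamma^2a_{r,\gamma}(F)}.\tag{2}$$

Testing a feature at scale $\gamma$ takes about $\gamma^{-2}$ examples. We will choose that scale with probability proportional to $\gamma^2$, a way of balancing work that goes back to Levin (1987).

## 4 REINFORCED TRIPLY STOCHASTIC DESCENT

Fix an accuracy $\varepsilon$ and a confidence parameter $\delta\le1/2$. Define

$$h=\min\{1,H\varepsilon\},\qquad D=hB^2/\varepsilon^2,$$

$$n_*=m^{1-1/p}\frac{B^2}{\varepsilon^2},\qquad S_*=m^{1-1/p}D,\qquad Q_*=n_*S_*+m\frac{B^2}{\varepsilon^2}D^{\min\{p,2\}-1}.\tag{3}$$

These last three quantities will be the optimal data size, memory and total work. Note that $n_*=R^2/\varepsilon^2$ and $S_*=hn_*$.

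Throughout, $C$ and $c$ denote sufficiently large and sufficiently small absolute constants. Let $K=\lfloor\log_2(R/\varepsilon)\rfloor+1$ and $\kappa=30K$. The user chooses an integer $W\ge CK^2S_*$, which sets the memory. Put

$$\Lambda=C\ln\frac{mWR}{\varepsilon\delta},\qquad U=\lceil\Lambda^{11}(Q_*+Wn_*)\rceil,\qquad b=\lfloor\log_2W\rfloor+1,$$

where the constant in $\Lambda$ is chosen last. The notation $\tilde O$ hides fixed powers of $\Lambda$.

The algorithm runs in $K$ stages. In the stage with accuracy $\Delta$, let $\lambda$ and $\eta$ be the largest powers of two with

$$\lambda\le\frac{\Delta}{16\kappa R},\qquad\eta\le\frac{\lambda}{2H_\Delta}.$$

The predictor is $F=\sum_iw_i\phi_i$, a sum over *held* features. Other features wait in queues, one for each $\gamma\in\Gamma$. Every stored feature has a scale and an estimate $\hat c$ of its correlation $c_F$. Kernels are drawn from the urn

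$$\pi(r)=\frac{W/m+N_r}{W+\sum_{r'}N_{r'}},$$

where $N_r$ counts the features of kernel $r$ admitted in the current stage. The urn is stored as the list of these admissions.

**Algorithm 1: Train**

1. Start with $F=0$ and no held features.
2. For $\Delta=2^{K-1}\varepsilon,\dots,2\varepsilon,\varepsilon$:
   1. Empty the queues. Reset all $N_r$, the move count $j$ and the expenditure $E$ to zero.
   2. Give all held features scale $\lambda$. **Measure** them, then **Settle**.
   3. For each trial $t=1,\dots,U$:
      - Sample $\gamma\in\Gamma$ with probability proportional to $\gamma^2$.
      - If queue $\gamma$ is empty, fill it with $W$ independent features ($r\sim\pi$, $\omega\sim\mathbb P_r$) of scale $\gamma$, and **Measure** them.
      - Remove the first feature $\phi_{r,\omega}$ of this queue. If $|\hat c(\phi_{r,\omega})|\ge3\kappa\gamma$, *admit* it: hold it with weight zero, increase $N_r$ by one, and **Settle**.
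3. Return $F$.

A *move* $(i,\sigma)$, with $\sigma=\pm1$, adds $\sigma\eta$ to the weight of a held feature $\phi_i$ of scale $\gamma_i$. Its estimated gain is $G=-\sigma\hat c(\phi_i)$. The move is *backward* if $\sigma w_i<0$ and *forward* otherwise. A backward move is allowed if $G\ge\gamma_i$, and a forward move is allowed if $G\ge\kappa\gamma_i$.

**Algorithm 2: Settle**

While an allowed move exists:

1. Select an allowed move with the largest $G$.
2. If $E+\eta G>6\Delta$, make the move with the shorter length $(6\Delta-E)/G$, stop the entire algorithm and return $F$. We call this an *early exit*.
3. Otherwise make the move, add $\eta G$ to $E$, increase $j$ by one and **Update**.

Estimating all correlations afresh after every move would take too many examples. We estimate their changes along a binary tree instead.

Let $F_j$ be the predictor after $j$ moves of the stage, and write $\alpha_j=\alpha_{F_j}$. Let $j^-$ be $j$ with its lowest binary 1 replaced by 0. The *anchors* of $j$ are $j,j^-,(j^-)^-,\dots,0$. Every anchor of $j$ other than $j$ is an anchor of $j-1$. We keep the weights and the estimates at all anchors of the current $j$.

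**Algorithm 3: Measure and Update**

- **Measure** a group of features of scale $\gamma$. Read $\lceil C\Lambda/\gamma^2\rceil$ fresh examples. Average $\alpha_{j'}\phi$ over them, for each feature $\phi$ of the group and each anchor $j'$.
- **Update** after move $j$. Put $\xi=\alpha_j-\alpha_{j^-}$, $\bar\xi=\lambda(j-j^-)$ and $\tau=\lambda/(8b)$.
  1. Let $\hat v$ be the average of $\xi^2$ over $\lceil C\Lambda\bar\xi/\tau\rceil$ fresh examples.
  2. Read $\lceil C\Lambda(\hat v+\bar\xi\tau)/\tau^2\rceil$ more. For every stored $\phi$, add the average of $\xi\phi$ to its estimate at $j^-$. This is its estimate at $j$.

Summands are rounded to a grid of mesh at most $\tau^2/100$. With a finite training set, a fresh example means a uniform draw with replacement.

Several ingredients have precedents. Fixed forward and backward steps appear in Zhao and Yu (2007). Keeping an item after a random detection is the sample-and-hold idea of Estan and Varghese (2002). Gradients are estimated through increments by Nguyen et al (2017), and dyadic schemes are used by Dwork et al (2010) and Carmon et al (2024). The main new steps are Lemma 5.5, which makes tracking cheap, and Lemma 5.6, which shows that the urn controls the gradients of all kernels.

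## 5 ANALYSIS

We use the following assumptions.

**A1.** The loss is convex and 1-Lipschitz, and its derivative is $H$-Lipschitz for some $H\in(0,\infty]$.

**A2.** The features satisfy $|\phi_{r,\omega}|\le1$.

**A3.** The accuracy is small enough that $D\ge1$. In particular, $\varepsilon\le B$.

**Theorem 5.1 (Upper Bound).** *Assume A1–A3, and let $p\in[1,\infty]$ and $W\ge CK^2S_*$. For every data distribution, Algorithm 1, run with accuracy $\varepsilon/4$, has excess risk at most $\varepsilon$ with probability at least $1-\delta$. It is an $(n,S,T)$-learner with*

$$n=\tilde O(n_*),\qquad S=\tilde O(W),\qquad T=\tilde O(n_*+Q_*/W).$$

*It uses $\tilde O(Wn_*+Q_*)$ feature evaluations, loss evaluations and arithmetic operations. The same guarantee holds for one pass over $T$ examples.*

**Theorem 5.2 (Lower Bound).** *Let $m\ge1$, $p\in[1,\infty]$, $H\in(0,\infty]$ and $D\ge C$. For each statement below, there are kernels and a loss satisfying A1–A2 such that it holds for every $(n,S,T)$-learner that has excess risk at most $\varepsilon$ with probability at least $1/2$ on all distributions.*

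1. *$\min\{n,T\}\ge c\,n_*$ and $S\ge c\,S_*$.*
2. *$ST\ge c\,Q_*$.*
3. *If the learner accesses inputs only through feature evaluations, it needs $c\,Q_*$ of them in the worst case, whatever $n$ and $S$ are.*

**Remarks.** Up to logarithmic factors, accuracy $\varepsilon$ is attainable exactly when

$$n\ge n_*,\qquad T\ge n_*,\qquad S\ge S_*,\qquad ST\ge Q_*.$$

Taking $H=\infty$ and $B=1$ gives the formula in the abstract, whenever its value is below a small constant.

For $p\ge2$, or for $m\le D^p$, we have $Q_*\le2n_*S_*$, so the last condition is redundant. For $p<2$ and $m>D^p$ it matters. One pass over $n_*$ examples then needs memory $m^{1/p}D^{p-1}$. Memory $S_*$ instead needs the equivalent of $(m/D^p)^{(2-p)/p}$ epochs.

The hard loss is a rescaled logistic loss. For $H=1/4$ and $\varepsilon\le1/512$, it is the ordinary logistic loss.

The upper bound rests on four lemmas. In them, fresh examples are i.i.d. from an arbitrary distribution, and all risks and norms refer to that distribution.

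**Lemma 5.3 (Size and Accuracy).** *The algorithm makes at most $W$ moves and holds at most $W$ features. At all times, $\sum_i\gamma_i|w_i|\le\Delta/5$ and $\|w\|_1\le7\kappa R$. There is an event $\mathcal E$ of probability at least $1-\delta/4$ on which every estimate for a feature of scale $\gamma$ has error at most $\gamma/4$, and every Update has $\hat v\le2\mathbb E\xi^2+\bar\xi\tau$.*

**Lemma 5.4 (Descent).** *On $\mathcal E$:*

1. *A move of length $\eta'\le\eta$ decreases $L_\Delta$ by between $\eta'G/2$ and $2\eta'G$.*
2. *At the start of each trial, $\sum_iw_ic_F(\phi_i)\le\Delta/4$.*
3. *A stage without an early exit admits at most $6h_\Delta/\gamma^2$ features of scale $\gamma$.*

**Lemma 5.5 (Variation).** *On $\mathcal E$, the full-length moves of each stage satisfy $\sum_j\|\alpha_j-\alpha_{j^-}\|_{L^2}^2\le C\kappa b$.*

**Lemma 5.6 (Urn).** *Let $F^{(t)}$ be the predictor at the start of trial $t$, and define $z_\gamma\in\mathbb R^m$ by*

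$$z_{\gamma,r}=\frac{\gamma^2}{U}\sum_{t=1}^Ua_{r,\gamma}(F^{(t)}).$$

*On $\mathcal E$, outside an event of probability at most $\delta/4$, every stage without an early exit and every $\gamma\in\Gamma$ satisfy*

$$\|z_\gamma\|_\infty\le\min\Big\{\gamma^2,\ \frac{C\Lambda(m+W)}U\Big\},\qquad\|z_\gamma\|_1\le\frac{C\Lambda m}{U}\Big(1+\frac{h_\Delta}{\gamma^2}\Big).$$

**Proof of Theorem 5.1.** We analyze the algorithm with accuracy $\varepsilon$ and rescale at the end.

*Risk.* We show that a stage starting with excess risk at most $2\Delta$ ends with excess risk at most $\Delta$. The first stage starts correctly, because $L(0)-L_*\le R\le2^K\varepsilon$.

At an early exit, Lemma 5.4 shows that $L_\Delta$ has fallen by at least $3\Delta$ during the stage. Then $L(F)\le L_*+2\Delta+\Delta/8-3\Delta\le L_*$, so the returned predictor is good enough.

Otherwise, all $U$ trials take place. The last predictor $F$ has $L_\Delta(F)\le L_\Delta(F^{(t)})$ for all $t$. Average (1) over $t$, and use (2), Lemma 5.4 and $4\kappa\lambda R\le\Delta/4$. By Jensen's and Hölder's inequalities, every $f\in\mathcal F$ satisfies

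$$L_\Delta(F)-L_\Delta(f)\le\frac\Delta2+8\kappa B\sum_{\gamma\in\Gamma}\|z_\gamma\|_{p^*}^{1/2}.\tag{4}$$

Put $\theta=(\Delta/B)^2$ and $\Theta=\Lambda^{11}$. Since $\Delta\ge\varepsilon$,

$$U\ge\frac{\Theta mD^{\min\{p,2\}-1}}\theta,\qquad U\ge\frac{\Theta Wm^{1/p^*}}\theta\ge\frac{\Theta m^{2/p^*}D}\theta,\qquad h_\Delta\le4D\theta .$$

We claim that each $z=z_\gamma$ satisfies

$$\|z\|_{p^*}\le C\Lambda\theta/\sqrt\Theta.\tag{5}$$

If $W\ge m$, this follows from $\|z\|_{p^*}\le m^{1/p^*}\|z\|_\infty$. If $\gamma^2\ge h_\Delta$, it follows from $\|z\|_1\le C\Lambda m/U$. In the remaining case, Lemma 5.6 gives

$$\|z\|_\infty\le C\Lambda m/U,\qquad\|z\|_2^2\le\gamma^2\|z\|_1\le C\Lambda mD\theta/U.$$

For $p\le2$ we have $p^*\ge2$, and

$$\|z\|_{p^*}\le\|z\|_\infty^{1-2/p^*}\|z\|_2^{2/p^*}\le C\Lambda(m/U)^{1/p}(D\theta)^{1/p^*}\le C\Lambda\theta\,\Theta^{-1/p}.$$

For $p\ge2$,

$$\|z\|_{p^*}\le m^{1/p^*-1/2}\|z\|_2\le C\Lambda m^{1/p^*}\sqrt{D\theta/U}\le C\Lambda\theta/\sqrt\Theta .$$

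This proves (5).

As $\kappa,|\Gamma|\le\Lambda$, the last term of (4) is at most $C\Delta\Lambda^{-1/4}\le\Delta/4$. Therefore $L(F)\le L_*+3\Delta/4+\Delta/8$. This completes the induction, and the final excess risk is at most $\varepsilon$.

*Reads.* A stage has $J\le6\Delta/(\eta\lambda)\le C/\lambda^2$ full moves, and $\sum_{j\le J}(j-j^-)\le bJ$. By Lemmas 5.3 and 5.5, its Updates read

$$C\Lambda\sum_{j\le J}\Big(\frac{\|\alpha_j-\alpha_{j^-}\|_{L^2}^2}{\tau^2}+\frac{\lambda(j-j^-)}\tau\Big)=\tilde O(\lambda^{-2})$$

examples at most.

With probability at least $1-\delta/4$, each scale $\gamma$ is chosen at most $2U\gamma^2+C\Lambda$ times in each stage. Its queue is then filled at most $1+(2U\gamma^2+C\Lambda)/W$ times, at a cost of $O(\Lambda/\gamma^2)$ examples each. The Measures thus read $\tilde O(U/W+\lambda^{-2})$ examples. Since $\lambda^{-2}=\tilde O(n_*)$, the bound on $T$ follows. We abort if it is exceeded.

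*Memory and time.* At most $W(|\Gamma|+1)$ features are stored. Each has a name and $O(b)$ weights and estimates, all of $O(\Lambda)$ bits. A read or a move costs $\tilde O(W)$ operations. Drawing or examining a candidate costs $\tilde O(1)$. The total is $\tilde O(Wn_*+Q_*)$.

*A finite training set.* Apply the above to the empirical distribution, whose risk we denote by $\hat L$. Seeds are used consecutively, so all features come from a table of at most $mK(U+\Lambda W)$ features that is independent of the training set. Also $\|w\|_1\le7\kappa R$.

We use the standard bound for $l_1$ classes (Kakade et al, 2009). For $M$ fixed functions bounded by 1 and a 1-Lipschitz loss vanishing at zero, with probability $1-\delta'$ all combinations with $\|w\|_1\le A$ satisfy $L-\hat L\le CA\sqrt{\ln(2M/\delta')/n}$.

With $n=\lceil C\Lambda^3n_*\rceil$, this gives $L(F)\le\hat L(F)+\varepsilon$. Fix $f\in\mathcal F$ with $L(f)\le L_*+\varepsilon$. Since $|f|\le R$, Hoeffding's inequality gives $\hat L(f)\le L(f)+\varepsilon$. Both hold together with probability at least $1-\delta/4$. Hence $L(F)\le L_*+4\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/4$ changes (3) by constant factors. □

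The lower bound uses a hidden-support problem, in the manner of Shamir (2014) and Steinhardt and Duchi (2015). Let $A$ be a uniformly random $s$-subset of $\{1,\dots,M\}$. Examples have $x$ uniform on $\{\pm1\}^M$ and $y\in\{\pm1\}$, with

$$\mathbb E[y\mid x]=\tanh(\rho Z),\qquad Z=s^{-1/2}\sum_{a\in A}x_a.\tag{6}$$

A *$Q$-bit protocol* sees all labels and then adaptively asks at most $Q$ binary questions, each about a single example. An $(n,S,T)$-learner is an $ST$-bit protocol. When features take values $\pm1$, a learner making $Q$ evaluations is a $Q$-bit protocol.

**Lemma 5.7 (Hidden Support).** *Let $s\ge2$ and $M\ge32s$. Suppose an estimate $\hat A$ satisfies $|A\triangle\hat A|\le s/4$ with probability at least $1/2$. If it comes from an $(n,S,T)$-learner, then $S\ge s/2$ and $\min\{n,T\}\ge s/(3\rho^2)$. If it comes from a $Q$-bit protocol, then $Q\ge c\,sM/\rho^2$.*

**Proof of Theorem 5.2.** Choose

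$$\mu=\max\Big\{\frac1{4H},512\varepsilon\Big\},\qquad\rho^2=\frac{128\varepsilon}\mu,\qquad\ell(u,y)=\mu\ln(1+e^{-yu/\mu}).$$

This loss satisfies A1. Moreover, $\rho\le1/2$ and $h/4\le\rho^2\le512h$. Under (6), the Bayes predictor is $f^*=2\mu\rho Z$, and $2\mu\rho\le512B/\sqrt D$.

We first show that a good predictor reveals $A$. Let $\psi=\tanh(\rho Z)$ and $\chi=\tanh(F/(2\mu))$. Pinsker's inequality gives

$$L(F)-L(f^*)\ge\frac\mu2\,\mathbb E(\psi-\chi)^2.$$

We have $\mathbb E[\psi x_a]=\nu\mathbf 1\{a\in A\}$, where $\nu=\mathbb E[Z\tanh(\rho Z)]/\sqrt s$. From $z\tanh(\rho z)\ge\rho z^2-\rho^3z^4/3$ and $\mathbb EZ^4\le3$, we get $\nu\ge\rho/(2\sqrt s)$.

Set $\hat A=\{a:\mathbb E[\chi x_a]\ge\nu/2\}$, which is computable from $F$. By Bessel's inequality,

$$L(F)-L(f^*)\ge\frac{\mu\rho^2}{32s}|A\triangle\hat A|=\frac{4\varepsilon}s|A\triangle\hat A|.$$

Lemma 5.7 therefore applies whenever $f^*\in\mathcal F$. We arrange this in two ways.

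*Identical kernels.* Let $M=32s$, and let the features of every kernel be uniformly random coordinates. Then $\|Z\|_{\mathcal H_r}=\sqrt M$. Splitting $f^*$ equally among the kernels shows that $f^*\in\mathcal F$ if $2\mu\rho\sqrt M\le R$. This holds for $s=\lfloor2^{-23}S_*\rfloor$. Lemma 5.7 gives statement 1, and also $Q\ge cS_*^2/h=c\,n_*S_*$.

If $p\ge2$ or $m\le D^p$, then $Q_*\le2n_*S_*$, and statements 2 and 3 follow.

*Coordinate kernels.* Otherwise let $M=m$ and $k_r(x,x')=x_rx_r'$. The block norm of $f^*$ is $2\mu\rho\,s^{1/(2p)}$. This is at most $B$ for $s=\lfloor2^{-36}D^p\rfloor$, which also satisfies $32s\le m$. Lemma 5.7 gives

$$Q\ge c\,mD^p/h=c\,m(B/\varepsilon)^2D^{p-1}\ge c\,Q_*/2.\qquad□$$

## 6 COMPARISON WITH BASELINES

Table 1 compares worst-case costs at the optimal training size. Its second row combines the usual single-kernel feature count with a first-order method for the block norm.

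**Table 1:** Costs of excess risk $\varepsilon$, without logarithmic factors.

| Method | Memory | Kernel or feature evaluations |
|---|---|---|
| Stored kernel matrices | $mn_*^2$ | $mn_*^2$ |
| $D$ features for every kernel | $mD$ | $mDn_*$ |
| Algorithm 1, smallest $W$ | $m^{1-1/p}D$ | $Q_*$ |
| Lower bound (feature access) | $m^{1-1/p}D$ | $Q_*$ |

As an illustration, take $p=1$, $B=1$ and $n=\varepsilon^{-2}$. For the hinge loss, memory falls from $mn$ to $n$, and time falls from $mn^2$ to $n^2+mn$. For the logistic loss, memory falls from $m\sqrt n$ to $\sqrt n$, and time falls from $mn^{3/2}$ to $n^{3/2}+mn$.

These comparisons are theoretical. We ran no experiments, and our logarithmic factors are large.

## 7 CONCLUSION

We have determined the worst-case data, memory, read and feature-evaluation requirements of $l_p$ MKL, up to logarithmic factors. Sampling data, kernels and features attains all of them when successful kernels are reinforced.

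Like doubly and triply SGD, the algorithm returns a finite combination of random features, which need not lie in the RKHS. Our guarantee concerns its risk. We do not claim that the urn converges to the optimal kernel weights, and recovering those weights at the same cost remains open.

## APPENDIX

### A.1 PROOF OF LEMMA 5.3

*Size.* Every full move adds at least $\eta\lambda$ to $E\le6\Delta$. We have $\eta>\lambda/(4H_\Delta)$, $\lambda>\Delta/(32\kappa R)$ and $h_\Delta\le4h\Delta/\varepsilon$. The number of full moves in a stage is therefore at most

$$24h_\Delta/\lambda^2\le C\kappa^2S_*\,\varepsilon/\Delta .$$

Summing over stages, and adding one for an early exit, gives at most $W$. Every admission causes a move, so at most $W$ features are held.

The values of $\eta$ are nonincreasing powers of two. Before an early exit, all weights are thus multiples of the current $\eta$, and a backward move never crosses zero. A forward move of length $\eta'$ increases $\sum_i\gamma_i|w_i|$ by $\eta'\gamma_i\le\eta'G/\kappa$.

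Hence one stage increases $\sum_i\gamma_i|w_i|$ by at most $6\Delta/\kappa$, and $\|w\|_1$ by at most $6\Delta/(\kappa\lambda)$. The ratio $\Delta/\lambda$ is the same in all stages, and each stage begins with all scales equal to $\lambda$. It follows that

$$\sum_i\gamma_i|w_i|\le\frac{6K\Delta}\kappa=\frac\Delta5,\qquad\|w\|_1\le\frac\Delta{5\lambda}\le7\kappa R .$$

*Accuracy.* Condition on the past at the start of a call to Algorithm 3. The features and predictors are then fixed, and the examples are fresh. Each of the following bounds fails with probability $O(e^{-\Lambda})$, with rounding absorbed by the constants.

- By Hoeffding's inequality, a measured value has error at most $\gamma/8$.
- A move changes $\alpha_F$ pointwise by at most $H_\Delta\eta\le\lambda$, so $|\xi|\le\bar\xi$. Put $v=\mathbb E\xi^2$. Chernoff's bound for $\xi^2/\bar\xi^2$ gives $v\le2\hat v+\bar\xi\tau$ and $\hat v\le2v+\bar\xi\tau$.
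- Given these inequalities, Bernstein's inequality shows that the average of $\xi\phi$ has error at most $\tau$.

A stored estimate is one measured value plus at most $b$ increments, because each step from $j$ to $j^-$ removes a binary 1. Its error is at most $\gamma/8+b\tau\le\gamma/4$. The number of estimates is deterministically bounded by a polynomial in $U$, $W$ and $\Lambda$. A union bound finishes the proof. □

### A.2 PROOF OF LEMMA 5.4

1. The true gain $g=-\sigma c_F(\phi_i)$ satisfies $|g-G|\le\gamma_i/4\le G/4$. By smoothness and convexity, the decrease lies between $\eta'(g-H_\Delta\eta'/2)$ and $\eta'g$. Also $H_\Delta\eta'/2\le\lambda/4\le G/4$. This gives both bounds.

2. At the start of a trial no backward move is allowed. Hence $\operatorname{sign}(w_i)\hat c(\phi_i)<\gamma_i$ whenever $w_i\ne0$. Therefore $\sum_iw_ic_F(\phi_i)\le\frac54\sum_i\gamma_i|w_i|\le\Delta/4$.

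3. A newly admitted feature has $|c_F(\phi)|\ge3\kappa\gamma-\gamma/4$. As long as $|c_F(\phi)|\ge\kappa\gamma+\gamma/4$, it offers an allowed move with estimated gain at least $\kappa\gamma$. The selected move then also has $G\ge\kappa\gamma$. Each move changes $c_F(\phi)$ by at most $H_\Delta\eta$, so this lasts for at least $\kappa\gamma/(H_\Delta\eta)$ moves. This call to Settle thus adds at least $\kappa^2\gamma^2/H_\Delta$ to $E$. The claim follows from $E\le6\Delta$. □

### A.3 PROOF OF LEMMA 5.5

Suppose the stage makes $J$ full moves. Let move $j$ use feature $i_j$ and have estimated gain $G_j$. Then $\eta\sum_jG_j\le6\Delta$.

A convex function $\varphi$ on $\mathbb R$ with $H_\Delta$-Lipschitz derivative satisfies

$$(\varphi'(x)-\varphi'(x'))^2\le2H_\Delta\big[\varphi(x)-\varphi(x')-\varphi'(x')(x-x')\big].$$

Taking expectations, for $0\le s\le u<J$,

$$\|\alpha_s-\alpha_u\|^2\le2H_\Delta\big[L_\Delta(F_s)-L_\Delta(F_u)+\mathbb E\,\alpha_u(F_u-F_s)\big].$$

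By Lemma 5.4, the difference of risks is at most $2\eta\sum_{s<j\le u}G_j$. The remaining term is at most $\eta\sum_{s<j\le u}|c_{F_u}(\phi_{i_j})|$.

Move $u+1$ has the largest estimated gain among the allowed moves. When it is selected, every held feature therefore has $|\hat c(\phi_i)|\le\max\{\kappa\gamma_i,G_{u+1}\}$. Since $\gamma_{i_j}\le G_j$, we obtain $|c_{F_u}(\phi_{i_j})|\le2\kappa G_j+G_{u+1}$. Thus

$$\|\alpha_s-\alpha_u\|^2\le2H_\Delta\eta\Big[4\kappa\sum_{s<j\le u}G_j+(u-s)G_{u+1}\Big].\tag{7}$$

Now let $s+2l\le J$ and $\Sigma=\sum_{s<j\le s+2l}G_j$. Choose $u\in[s+l,s+2l)$ to minimize $G_{u+1}$, so that $lG_{u+1}\le\Sigma$. Apply (7) to the pairs $(s,u)$ and $(s+l,u)$. Both squared distances are at most $12\kappa H_\Delta\eta\Sigma$, so

$$\|\alpha_{s+l}-\alpha_s\|^2\le48\kappa H_\Delta\eta\,\Sigma.\tag{8}$$

Fix a power of two $l$, and consider the $j\le J$ with $j-j^-=l$. Each $j^-$ is a multiple of $2l$, so the intervals $(j^-,j^-+2l]$ are disjoint. At most one extends beyond $J$, and its term is at most 4. By (8), the others sum to at most $288\kappa h_\Delta\le C\kappa$. There are at most $b$ values of $l$. □

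### A.4 PROOF OF LEMMA 5.6

A queued feature has no effect on the run until it is removed from its queue. In particular, the numbers of examples read by Algorithm 3 do not depend on its identity. We may therefore reveal it only upon removal.

Let $\mathcal G_{t-1}$ be generated by the whole example stream, the earlier stages, and the scales and features of trials before $t$. It determines $F^{(t)}$ and the counts $N_r(t)$ at the start of trial $t$.

Given $\mathcal G_{t-1}$, scale $\gamma$ is chosen with probability at least $\frac34\gamma^2$. The removed feature then has $r\sim\pi'$ and $\omega\sim\mathbb P_r$. Here $\pi'$ is the urn at the last filling of that queue, or the current urn if the queue is empty. Let $N'_r(t)$ be the counts defining $\pi'$. There are at most $W$ admissions, so

$$\pi'(r)\ge\frac{W/m+N'_r(t)}{2W}.\tag{9}$$

For adapted variables $Y_t\in[0,1]$, with probability at least $1-e^{-\Lambda}$,

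$$\sum_t\mathbb E[Y_t\mid\mathcal G_{t-1}]\le2\sum_tY_t+2\Lambda.\tag{10}$$

Indeed, $e^{-y}\le1-y/2$ on $[0,1]$, so $\exp\sum_t(\frac12\mathbb E[Y_t\mid\mathcal G_{t-1}]-Y_t)$ is a supermartingale. We set $Y_t=0$ after an early exit. A union bound covers all uses of (10) below.

Call a trial a *hit* at scale $\gamma$ if it chooses $\gamma$ and its feature has $|c_{F^{(t)}}|\ge4\kappa\gamma$. On $\mathcal E$, every hit is admitted.

*The $l_1$ bound.* Let $Y_t$ indicate a hit at scale $\gamma$. By (9), its conditional mean is at least $\frac{3\gamma^2}{8m}\sum_ra_{r,\gamma}(F^{(t)})$. By Lemma 5.4, $\sum_tY_t\le6h_\Delta/\gamma^2$. Now (10) gives the bound.

*The $l_\infty$ bound.* The inequality $z_{\gamma,r}\le\gamma^2$ is immediate. Fix $r$ and $\gamma$, and call $t$ *stale* if $N_r(t)>2N'_r(t)$. This property is determined by $\mathcal G_{t-1}$.

Suppose a filling of queue $\gamma$ supplies a feature at a stale trial. Then $N_r$ has grown from some $k$ at that filling to at least $2k+1$ before the next one. At most $\log_2(W+1)$ fillings can do this, and each supplies at most $W$ features. Apply (10) to the indicator that $t$ is stale and chooses $\gamma$. This gives

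$$\sum_{t\text{ stale}}\gamma^2\le C\Lambda W.\tag{11}$$

For the other trials, let

$$Y_t=\frac{W/m}{W/m+N_r(t)}\,\mathbf 1\{t\text{ is not stale and is a hit at scale }\gamma\text{ from kernel }r\}.$$

If $t$ is not stale, (9) gives $\pi'(r)\ge(W/m+N_r(t))/(4W)$. Hence

$$\mathbb E[Y_t\mid\mathcal G_{t-1}]\ge\frac{3}{16m}\gamma^2a_{r,\gamma}(F^{(t)}).$$

Each such hit increases $N_r$, so

$$\sum_tY_t\le\sum_{k=0}^W\frac{W/m}{W/m+k}\le1+\frac Wm(1+\ln W).$$

By (10), the trials that are not stale contribute at most $C\Lambda(m+W)$ to $Uz_{\gamma,r}$. Adding (11) completes the proof. □

### A.5 PROOF OF LEMMA 5.7

Fix the random string so that the success probability, averaged over $A$, is at least $1/2$. Replace $\hat A$ by the empty set whenever $|\hat A|>2s$. This does not affect success.

*Data and memory.* If $\hat A$ were independent of $A$, success would have probability at most $2^s(2s/M)^{3s/4}\le2^{-2s}$. Fano's inequality therefore gives $I(A;\hat A)\ge(s-1)\ln2$.

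This information is at most $S\ln2$. It is also at most $\rho^2\min\{n,T\}$. Indeed, the examples are i.i.d. given $A$ when listed in order of first access, and each has divergence at most $\mathbb E\tanh^2(\rho Z)\le\rho^2$ from the uniform law. The first two bounds follow.

*Protocols.* We use the Hellinger method of Jayram (2009) and Braverman et al (2016); see also Dagan and Shamir (2018).

Write $A=A'\cup\{a\}$, where $a$ is a uniform element of $A$. Success implies $|A\cap\hat A|\ge3s/4$, so

$$\Pr(a\in\hat A)\ge3/8.\tag{12}$$

Fix $A'$, and let $P_a$ be the law (6). Let $P_0$ be the law in which $y$ is generated with an unobserved random sign in place of $x_a$. It does not depend on $a$. Under $P_0$, the coordinates outside $A'$ are independent signs, independent of $(x_{A'},y)$.

Flipping $x_a$ changes $\ln P_a(y\mid x)$ by at most $4\rho/\sqrt s$. Therefore

$$\frac{dP_a}{dP_0}=1+x_aV,\qquad|V|\le\bar V:=\frac{2\rho}{\sqrt s},$$

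where $V$ is a function of $(x_{A'},y)$ that does not depend on $a$.

Let the transcript $\Pi$ consist of all labels and answers, padded to exactly $Q$ answers. For $I\subseteq\{1,\dots,n\}$, let $\Pi^a_I$ be its law when the examples in $I$ come from $P_a$ and the others from $P_0$. Write $d^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. Jayram's inequality states that

$$d^2(\Pi_\emptyset,\Pi^a_{\{1,\dots,n\}})\le4\sum_{i=1}^nd^2(\Pi_\emptyset,\Pi^a_{\{i\}}).\tag{13}$$

We recall its proof. The probability of a transcript factors over the examples. Hence $d(\Pi^a_I,\Pi^a_{I'})=d(\Pi_\emptyset,\Pi^a_{I\cup I'})$ for disjoint $I,I'$. Any $k$ vectors satisfy $\sum_{i<i'}\|u_i-u_{i'}\|^2\le k\sum_i\|u_i\|^2$. So if a partition has an even number $k$ of parts, merging them along a random perfect matching multiplies $\sum_Id^2(\Pi_\emptyset,\Pi_I^a)$ by at most $k/(k-1)$ in expectation. Pad $n$ to a power of two with unused examples, start from singletons and iterate. Since $\prod_{j\ge1}(1-2^{-j})^{-1}<4$, (13) follows.

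Let $X_i=(x^{(i)},y_i)$ be example $i$, and let $V_i$ be its value of $V$. The density of $\Pi^a_{\{i\}}$ with respect to $\Pi_\emptyset$ is $1+e_{i,a}$, where $e_{i,a}=\mathbb E_0[x^{(i)}_aV_i\mid\Pi]$. Thus

$$d^2(\Pi_\emptyset,\Pi^a_{\{i\}})\le\mathbb E_0\,e_{i,a}^2.$$

For every vector $\beta$ indexed by $a\notin A'$,

$$\mathbb E_0\Big[\exp\Big(V_i\sum_a\beta_ax^{(i)}_a\Big)\,\Big|\,y_i\Big]\le\exp(\bar V^2\|\beta\|^2/2).$$

Apply the variational formula for relative entropy with $\beta_a=e_{i,a}/\bar V^2$. It gives

$$\sum_ae_{i,a}^2\le2\bar V^2\,\mathrm{KL}\big(P_0(X_i\mid\Pi)\,\|\,P_0(X_i\mid y_i)\big).$$

The expectation of this divergence is $I(X_i;\Pi\mid y_1,\dots,y_n)$. The examples are independent given the labels, so these terms sum to at most $Q\ln2$. With (13), we obtain

$$\sum_{a\notin A'}d^2(\Pi_\emptyset,\Pi^a_{\{1,\dots,n\}})\le23\rho^2Q/s .$$

Under $\Pi_\emptyset$, a uniform $a\notin A'$ lies in $\hat A$ with probability at most $2s/(M-s+1)\le1/8$. Total variation distance is at most $d$. Averaging over $a$ and then over $A'$ gives

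$$\Pr(a\in\hat A)\le\frac18+\sqrt{\frac{46\rho^2Q}{sM}}.$$

Together with (12), this yields $Q\ge sM/(736\rho^2)$. □
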